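# Near-Optimal and Queryable Hierarchical Clustering for Dot-Product Similarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dasgupta's hierarchical clustering cost for $n$ points in $\mathbb R^d$ whose similarities are nonnegative dot products. Doshi et al. (2020) bound the cost of recursive eigenvector splitting by $cn\log n\sqrt{\mathrm{OPT}}$, and the best general guarantee is $O(\sqrt{\log n})\,\mathrm{OPT}$. We use the top $r$ eigenvectors to obtain the ratio $(1+\epsilon)/(1-\lambda_{r+1})$, in time near-linear in $n$ and singly exponential in $r$. In particular, we get a $(1+\epsilon)$-approximation in time $2^{O(d/\epsilon^2)}n\log^2 n$, which is a polynomial-time approximation scheme up to dimension $O(\log n)$. We also show that every hierarchy can be turned into a balanced tree of hyperplane splits with at most $9/2$ times its cost. For unit vectors in any dimension, we build such a tree with ratio $O(\sqrt{\log 2d})$ in time $O(nd\log n)+d^{O(1)}$.

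## 1 Introduction

A hierarchy over embedded documents or images has to meet three demands. It should keep similar items together, it should be cheap to build, and it should route a new item to a leaf quickly. How close to the optimal hierarchy can one get under these demands?

Doshi, Sajjalla, Choudhari, Bhatt and Dasgupta [1] study this question for unit vectors with nonnegative dot products, measuring quality by the cost function of [2]. They split recursively along the second eigenvector, so that each node stores a hyperplane. Their main theorem [1, Theorem 2] states that
$$\mathrm{cost}(T)\le c\,n\log n\sqrt{\mathrm{OPT}},\qquad c=\Delta_{\max}\sqrt{27/\Delta_{\min}},$$
where $\Delta_{\min}$ and $\Delta_{\max}$ are the extreme weighted degrees. Since $\mathrm{OPT}\le n^2\Delta_{\max}/2$, the right side is always at least $\sqrt{54}\,\log n\cdot\mathrm{OPT}$. Recursive sparsest cut has the better ratio $O(\sqrt{\log n})$ [3, 4, 5], but it gives no rule for routing a new point.

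We show that for these similarities the ratio need not depend on $n$ or on the degrees.

### 1.1 Our contributions

Let $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the normalized similarity matrix. Ratios of randomized algorithms are in expectation.

(1) **A spectral approximation scheme.** For every $r$ with $\lambda_{r+1}<1$, we achieve the ratio $(1+\epsilon)/(1-\lambda_{r+1})$ (Theorem 1). This is our main result. Since $\lambda_{d+1}=0$, it gives the ratio $1+\epsilon$ on every instance in time $2^{O(d/\epsilon^2)}n\log^2n$. The vectors may have arbitrary lengths.

(2) **Queryability at constant loss.** In time $O(nd\log n)$, any hierarchy can be converted into a hyperplane tree with query time $O(d\log n)$. The cost grows by a factor of at most $9/2$ (Theorem 2).

(3) **Polynomial time in every dimension.** For unit vectors we build a hyperplane tree with ratio $O(\sqrt{\log(2\min\{n,d\})})$ in time $O(nd\log n)+d^{O(1)}$ (Theorem 3). On every instance this improves the bound of [1] by a factor $\Omega(\sqrt{\log n})$. It beats the general ratio whenever $d=n^{o(1)}$.

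(4) **A new algorithm is needed.** The eigenvector rule of [1] can have ratio $\Omega(\sqrt{d/\log d})$ (Theorem 4).

We do not improve the worst-case ratio $O(\sqrt{\log n})$ for arbitrary graphs, which is the case $d=n$.

## 2 Related Work

Dasgupta [2] introduced the cost and gave an $O(\log^{3/2}n)$-approximation. The ratio was lowered to $O(\log n)$ in [6], and to $O(\sqrt{\log n})$ in [3, 4] using the algorithm of Arora, Rao and Vazirani [5]. Under the Small Set Expansion Hypothesis, no polynomial-time algorithm has a constant ratio [3, 6]. Constant ratios are known for expanders and well-clustered graphs [7, 8], and the ratio $1+o(1)$ is known for hierarchical block models [9].

Vainstein et al. [10] give approximation schemes for maximization variants on dense instances. Unit vectors in constant dimension form a dense instance, so additive schemes of that kind already apply to them. We know of no earlier scheme for Dasgupta's cost whose exponent is linear in the dimension, or that covers vectors of arbitrary lengths.

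The closest work to Theorem 1 is that of Guruswami and Sinop [11, 12], who obtain ratios of the same form for flat partitioning through the Lasserre hierarchy. Their algorithms can be used inside recursive sparsest cut, which gives a constant ratio for low-rank similarities. That route does not give Theorem 1: the recursion loses a constant factor, and induced subgraphs do not inherit a bound on $\lambda_{r+1}$. The closest work to Theorem 3 is that of Oveis Gharan and Trevisan [13]. They approximate a single sparsest cut in a regular graph within $O(\sqrt{\log k})$ when its $k$-th Laplacian eigenvalue is large enough.

Several of our tools are borrowed. Guessing a solution on a sample goes back to [14]. Lemma 2 is an active regression bound of the kind proved in [15], and its proof uses the barrier method of [16], randomized as in [17]. Linearizing a squared norm is familiar from Lloyd's algorithm and from vector partition problems [18]. The random offset is the shifting technique of [19], and approximating a zonotope by a sample is classical [20]. The decomposition of the cost by cluster size and the charging argument in Lemma 5 follow [3, 4].

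## 3 Proposed Solution

The input consists of nonzero vectors $x_i\in\mathbb R^d$, for $i\in V=\{1,\dots,n\}$ and $n\ge2$, with $C_{ij}=\langle x_i,x_j\rangle\ge0$. Write
$$\mu(S)=\sum_{i\in S}x_i,\qquad \Delta_i=\sum_{j\in V}C_{ij},\qquad \mathrm{vol}(S)=\sum_{i\in S}\Delta_i,\qquad D=\mathrm{diag}(\Delta_i).$$
The matrix $\tilde C=D^{-1/2}CD^{-1/2}$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge0$, at most $d$ of which are nonzero. Set $\lambda_j=0$ for $j>n$. We identify a node of a tree with its set of leaves, and write $\ell_T(i,j)$ for the size of the smallest node of $T$ that contains $i$ and $j$.

### 3.1 Eigenvector partitioning with landmarks

Fix $0<\epsilon\le1/2$ and $1\le r\le\min\{n,d\}$ with $\lambda_{r+1}<1$. Let the columns of $Q\in\mathbb R^{n\times r}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. Let $v_i\in\mathbb R^r$ be the $i$-th row of $Q$, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. Define
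$$p_i=\sqrt{\Delta_i}\,\Lambda^{1/2}v_i,\qquad p(S)=\sum_{i\in S}p_i .$$
The parameters are
$$\kappa=\frac1{1-\lambda_{r+1}},\qquad \kappa'=(1+\epsilon)\kappa,\qquad m=6r+\lceil5r/\epsilon\rceil,\qquad L=\lceil2\kappa'/\epsilon^2\rceil,$$
$$K=\lceil1+2L(1+\epsilon)^L\rceil,\qquad \sigma_s=(1+\epsilon)^s,\qquad \bar s=\lceil\log_{1+\epsilon}n\rceil .$$
We build partitions $P_{\bar s}=\{V\},P_{\bar s-1},\dots,P_0$, each refining the previous one. Every part of $P_s$ will have at most $\sigma_s$ points, so $P_0$ consists of singletons.

**Windows.** Given an offset $a\in\{0,\dots,L-1\}$, *mark* the levels $s\in\{0,\dots,\bar s-1\}$ with $s\equiv a\pmod L$. Give level $s$ the weight
$$w_s=\begin{cases}(\epsilon+2\kappa')\sigma_s&\text{if $s$ is marked,}\\ \epsilon\sigma_s&\text{otherwise.}\end{cases}$$
Cut $\{0,\dots,\bar s-1\}$ just below each marked level. The resulting intervals are the *windows*. Each has at most $L$ levels.

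**Sketches.** Let $J$ be a window, let $t=1+\max J$, and suppose that $P_t$ is known. Lemma 2 supplies a random set $R\subseteq V$ of at most $m$ *landmarks*, with a vector $\hat p_i\in\mathbb R^r$ for each $i\in R$. For $A\subseteq R$, put $\hat p(A)=\sum_{i\in A}\hat p_i$.

A *sketch* for $U\in P_t$ is a sequence $(\mathcal A_s)_{s\in J}$ of partitions of $R\cap U$ into at most $K$ parts, in which lower levels refine higher ones.

**Fillings.** A *filling* of a sketch is a family of possibly empty sets $S_{s,A}\subseteq U$, for $s\in J$ and $A\in\mathcal A_s$, such that:

- $|S_{s,A}|\le\sigma_s$;
- sets on the same level are disjoint;
- $S_{s,A}\subseteq S_{s+1,A'}$ whenever $A\subseteq A'$.

We do not require $A\subseteq S_{s,A}$. At level $s$, a filling partitions $U$ into the nonempty sets $S_{s,A}$ and a singleton for each remaining point. These partitions are nested and obey the size bounds. The *value* of the filling is
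$$\frac12\sum_{s\in J}w_s\Big[\mathrm{vol}(U)+\sum_{A\in\mathcal A_s}\big(\|\hat p(A)\|^2-2\langle p(S_{s,A}),\hat p(A)\rangle\big)\Big].\tag{1}$$

> **Algorithm 1.**
> 1. Choose the offset $a$ uniformly at random, and set $P_{\bar s}=\{V\}$.
> 2. For each window $J$, from top to bottom, with $t=1+\max J$:
>    - Draw fresh landmarks.
>    - For each $U\in P_t$, try all sketches and find a sketch and filling of least value.
>    - For $s\in J$, let $P_s$ be the partition of $V$ given by these fillings.
> 3. Return any binary tree that has every part of every $P_s$ as a node.

### 3.2 Hyperplane partitioning

A cut of $U$ is *$b$-balanced* if both sides have at least $b|U|$ points. A binary tree is $b$-balanced if all its splits are. In a *hyperplane tree*, each internal node stores a pair $(h,\tau)$ and sends $x$ to its first child exactly when $\langle h,x\rangle\ge\tau$. The one unavoidable exception is that identical copies of a vector may be separated by index. For constant $b$, a $b$-balanced hyperplane tree routes a query in time $O(d\log n)$.

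> **Algorithm 2: $\mathrm{Sweep}(U,y,s)$.** Put $h=2y-\mu(U)$. Split off the $s$ points of $U$ with the largest values of $\langle h,x_i\rangle$.

Ties are broken by $\langle g,x_i\rangle$ and then by index, where $g$ is a fixed Gaussian vector. Almost surely $g$ distinguishes distinct input vectors. The split is then realized by the normal $h+\eta g$ for a small enough $\eta>0$, found by comparing each point with the $s$-th one. With linear-time selection, a sweep takes time $O(|U|d)$.

We use two splitting rules, each applied recursively starting from $V$. Write $u=|U|\ge2$.

1. **Guided rule.** A tree $T_0$ is given. Take the cut $(A,U\setminus A)$ that Lemma 5(a) derives from $T_0$, and call $\mathrm{Sweep}(U,\mu(A),|A|)$.

2. **Sampled rule.** The $x_i$ are unit vectors. Let $\rho=\|\mu(V)\|^2/n^2$ be the mean similarity, and put $k=\lceil2/\rho\rceil$ and $M=k^4$. Use the first case that applies.
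   - (i) If $u\le n/k$, call $\mathrm{Sweep}(U,0,\lfloor u/2\rfloor)$.
   - (ii) If $u\le M$, compute a cut $(A,U\setminus A)$ by Lemma 6, and call $\mathrm{Sweep}(U,\mu(A),|A|)$.
   - (iii) Otherwise, draw $M$ independent uniform points $\xi_1,\dots,\xi_M$ from $U$. Apply Lemma 6 to the graph on $\{1,\dots,M\}$ with weights $\langle\xi_j,\xi_{j'}\rangle$, and let $A$ be the smaller side. Put $\hat y=\frac1M\sum_{j\in A}\xi_j$, and call $\mathrm{Sweep}(U,u\hat y,\lceil u|A|/M\rceil)$.

## 4 Theoretical Guarantees

### 4.1 Preliminaries

For disjoint sets $A,B$, let $C(A,B)=\sum_{i\in A,j\in B}C_{ij}=\langle\mu(A),\mu(B)\rangle$. Put $\mathrm{cut}(S)=C(S,V\setminus S)$. For a partition $P$ of $V$, the total similarity of the pairs that it separates is
$$\partial(P)=\frac12\sum_{S\in P}\mathrm{cut}(S).$$
Running times count arithmetic operations. As in [1], a singular value decomposition of an $n\times d$ matrix is charged $O(nd^2)$.

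#### 4.1.1 Hierarchical Clustering Cost

The cost [2] of a binary tree $T$ on $V$ is
$$\mathrm{cost}(T)=\sum_{i<j}C_{ij}\,\ell_T(i,j)=\sum_{U\to(A,B)}|U|\,C(A,B),$$
where the second sum runs over the splits of $T$. Let $T^*$ be a minimizer, let $\mathrm{OPT}=\mathrm{cost}(T^*)$, and let $W=\sum_{i<j}C_{ij}$.

### 4.2 Using the Top $r$ Eigenvectors

We first bound the cut function by one that is affine in the indicator of $S$. For $y\in\mathbb R^r$, define
$$\psi(S,y)=\mathrm{vol}(S)-2\langle p(S),y\rangle+\|y\|^2 .$$
Let $f_S=D^{1/2}\mathbf 1_S$, so that $\mathrm{vol}(S)=\|f_S\|^2$ and $p(S)=\Lambda^{1/2}Q^\top f_S$.

**Lemma 1.** *For all $S\subseteq V$ and $y\in\mathbb R^r$,*
$$\|f_S-QQ^\top f_S\|^2\le\kappa\,\mathrm{cut}(S)\qquad\text{and}\qquad \mathrm{cut}(S)\le\psi(S,y)\le\kappa\,\mathrm{cut}(S)+\|y-p(S)\|^2 .$$

*Proof.* Let $\phi_j$ be the coordinates of $f_S$ in an orthonormal eigenbasis of $\tilde C$ that extends $Q$. Then
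$$\mathrm{cut}(S)=f_S^\top(I-\tilde C)f_S=\sum_j(1-\lambda_j)\phi_j^2,$$
$$\psi(S,y)=\sum_{j\le r}(1-\lambda_j)\phi_j^2+\sum_{j>r}\phi_j^2+\|y-p(S)\|^2 .$$
Also $\|f_S-QQ^\top f_S\|^2=\sum_{j>r}\phi_j^2$. All three inequalities follow because $1-\lambda_j\le1\le\kappa(1-\lambda_j)$ for $j>r$. ∎

Next we estimate $p(S)$ from the landmarks in $S$, with an error proportional to $\mathrm{cut}(S)$.

**Lemma 2.** *In time $n(r/\epsilon)^{O(1)}$, one can draw a set $R$ of at most $m$ points and vectors $(\hat p_i)_{i\in R}$ such that every fixed $S\subseteq V$ satisfies*
$$\mathbb E\,\psi\big(S,\hat p(S\cap R)\big)\le\kappa'\,\mathrm{cut}(S).$$

*Proof.* Note that $\sum_iv_iv_i^\top=I$.

*Step 1.* We draw weights $\omega_i\ge0$, at most $6r$ of them nonzero, such that
$$\sum_i\omega_iv_iv_i^\top\succeq I\ \text{ always},\qquad \mathbb E\,\omega_i\le4\ \text{ for every } i.\tag{2}$$
Start with $\omega=0$ and $H=rI$. We maintain $H\succ0$ and $\operatorname{tr}H^{-1}=1$, which imply $H\succeq I$.

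In one round, put $G=H-I/3$, so that $G\succeq\frac23H$. Define
$$\gamma=\operatorname{tr}G^{-1}-\operatorname{tr}H^{-1},\qquad q_i=\frac{v_i^\top G^{-2}v_i}{\gamma}-v_i^\top G^{-1}v_i .$$
We have $0<\gamma=\frac13\operatorname{tr}(G^{-1}H^{-1})\le\frac13\operatorname{tr}G^{-2}$ and $\operatorname{tr}G^{-1}\le\frac32$. Hence $\sum_iq_i\ge3-\frac32=\frac32$.

Pick $i$ with probability proportional to $\max\{q_i,0\}$. Add $1/(rq_i)$ to $\omega_i$, and replace $H$ by $G+v_iv_i^\top/q_i$. By the Sherman–Morrison formula, the new inverse has trace
$$\operatorname{tr}G^{-1}-\frac{v_i^\top G^{-2}v_i}{q_i+v_i^\top G^{-1}v_i}=\operatorname{tr}G^{-1}-\gamma=1 .$$
In expectation, each weight grows by at most $2/(3r)$ in a round. After $6r$ rounds, $H=-rI+r\sum_i\omega_iv_iv_i^\top\succ0$. This proves (2).

*Step 2.* Fix $f\in\mathbb R^n$, and put $\theta=Q^\top f$ and $e=f-Q\theta$. Let $\theta_1$ be the minimizer of $\sum_i\omega_i(f_i-\langle v_i,\theta_1\rangle)^2$, which is unique by (2). Then $Q(\theta_1-\theta)$ is the projection of $e$ onto the range of $Q$ in the $\omega$-weighted inner product. Therefore
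$$\|\theta_1-\theta\|^2\le\sum_i\omega_i\langle v_i,\theta_1-\theta\rangle^2\le\sum_i\omega_ie_i^2 .$$
The residual $e'=f-Q\theta_1$ thus satisfies
$$\mathbb E\|e'\|^2=\|e\|^2+\mathbb E\|\theta_1-\theta\|^2\le5\|e\|^2 .$$

*Step 3.* Draw $m'=\lceil5r/\epsilon\rceil$ further indices $i_1,\dots,i_{m'}$ independently, taking $i$ with probability $\|v_i\|^2/r$. Put
$$\theta_2=\theta_1+\frac r{m'}\sum_{j=1}^{m'}\frac{e'_{i_j}v_{i_j}}{\|v_{i_j}\|^2}.$$
Given $\omega$, this vector has mean $\theta_1+Q^\top e'=\theta$ and total variance at most $r\|e'\|^2/m'$. Hence $\mathbb E\|\theta_2-\theta\|^2\le\epsilon\|e\|^2$.

Let $R$ consist of all indices drawn in Steps 1 and 3. None of the random choices depends on $f$. The map $f\mapsto\Lambda^{1/2}\theta_2$ is linear and reads only the coordinates in $R$. Let $\hat p_i$ be its value at $f_{\{i\}}$, so that its value at $f_S$ is $\hat p(S\cap R)$. Since $\Lambda\preceq I$,
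$$\mathbb E\|\hat p(S\cap R)-p(S)\|^2\le\epsilon\|f_S-QQ^\top f_S\|^2\le\epsilon\kappa\,\mathrm{cut}(S).$$
The upper bound on $\psi$ in Lemma 1 completes the proof. ∎

We now analyze one window. Let $P_s^*$ be the partition of $V$ into the maximal nodes of $T^*$ of size at most $\sigma_s$.

**Lemma 3.** *Let $J$ be a window and $t=1+\max J$. Conditioned on the offset and on all choices made in higher windows,*
$$\mathbb E\sum_{s\in J}w_s\,\partial(P_s)\le\kappa'\sum_{s\in J}w_s\big(\partial(P_s^*)+\partial(P_t)\big).$$

*Proof.* We first construct comparison partitions $P'_s$ that have few parts inside each $U\in P_t$. Call the nonempty sets $S\cap U$, with $S\in P_s^*$ and $U\in P_t$, the *$s$-atoms*. They have size at most $\sigma_s$.

Set $P'_t=P_t$ and move down through $J$. Inductively, each part $B$ of $P'_{s+1}$ is a union of $s$-atoms. Start from these atoms, and merge two sets inside $B$ whenever their union has size at most $\sigma_s$. When no merge remains in any $B$, call the result $P'_s$.

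Inside each $B$, at most one final set has size at most $\sigma_s/2$. So the number of parts inside $U$ grows by at most $2|U|/\sigma_s\le2(1+\epsilon)^L$ per level, and never exceeds $K$. Merging separates no new pair, so
$$\partial(P'_s)\le\partial(P_s^*)+\partial(P_t).\tag{3}$$
The partitions $P'_s$ do not depend on the landmarks of this window.

For any filling, the bracket in (1) equals
$$\sum_{A\in\mathcal A_s}\psi\big(S_{s,A},\hat p(A)\big)+\sum_{i\in U\setminus\bigcup_AS_{s,A}}\psi(\{i\},0).$$
By Lemma 1, the total value of the fillings chosen by the algorithm is therefore at least $\sum_{s\in J}w_s\partial(P_s)$.

Now restrict the partitions $P'_s$ to $R\cap U$. This gives a sketch for $U$, and the parts of $P'_s$ that meet $R\cap U$ form a filling of it. A part $S$ that misses $R$ contributes $\mathrm{vol}(S)=\psi(S,0)=\psi(S,\hat p(S\cap R))$ to the bracket. Summed over $U$, these fillings have value
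$$\frac12\sum_{s\in J}w_s\sum_{S\in P'_s}\psi\big(S,\hat p(S\cap R)\big).$$
The algorithm's total value is no larger. By Lemma 2, the expectation of this expression is at most $\kappa'\sum_{s\in J}w_s\partial(P'_s)$. Now apply (3). ∎

**Theorem 1.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be nonzero vectors with nonnegative dot products. Let $0<\epsilon\le1/2$, let $1\le r\le\min\{n,d\}$ satisfy $\lambda_{r+1}<1$, and put $\kappa=1/(1-\lambda_{r+1})$. Algorithm 1, run with accuracy $\epsilon/7$, returns a binary tree $T$ with*
$$\mathbb E\,\mathrm{cost}(T)\le\frac{1+\epsilon}{1-\lambda_{r+1}}\,\mathrm{OPT}$$
*in time*
$$O(nd^2)+\exp\Big(O\Big(\frac r\epsilon\min\Big\{\frac\kappa\epsilon,\ \log\frac{\kappa r}\epsilon\Big\}\Big)\Big)\,n\log^2n .$$

*Proof.* Since $(1+\epsilon/7)^3\le1+\epsilon$, it suffices to prove the ratio $(1+\epsilon)^3\kappa$ when the algorithm is run with accuracy $\epsilon$.

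*Cost.* Fix the offset. In the top window, $\partial(P_t)=0$. In any other window $J$, the level $t$ is marked, and the only level of $J$ that can be marked is $t-L$. We have $\sum_{0\le s<t}\epsilon\sigma_s=\sigma_t-1$ and $(1+\epsilon)^L\ge\epsilon L\ge2\kappa'$. Hence
$$\sum_{s\in J}w_s\le\sigma_t+2\kappa'(1+\epsilon)^{-L}\sigma_t\le2\sigma_t .$$
Summing Lemma 3 over the windows gives
$$\mathbb E\sum_{s<\bar s}w_s\partial(P_s)\le\kappa'\sum_{s<\bar s}w_s\partial(P_s^*)+2\kappa'\,\mathbb E\sum_{t\text{ marked}}\sigma_t\partial(P_t).$$
The last term cancels exactly against the extra weight of the marked levels on the left.

Each level is marked with probability $1/L\le\epsilon^2/(2\kappa')$. So the average of $w_s$ over the offset is at most $(1+\epsilon)\epsilon\sigma_s$, and we obtain
$$\mathbb E\sum_{s<\bar s}\epsilon\sigma_s\partial(P_s)\le(1+\epsilon)^2\kappa\sum_{s<\bar s}\epsilon\sigma_s\partial(P_s^*).\tag{4}$$

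Let $s(i,j)$ be the lowest level at which $i$ and $j$ share a part of $P_s$. Telescoping gives
$$W+\sum_{s<\bar s}\epsilon\sigma_s\partial(P_s)=\sum_{i<j}C_{ij}\,\sigma_{s(i,j)}\ge\mathrm{cost}(T).$$
The same identity holds for the partitions $P_s^*$. There, $\sigma_{s(i,j)}$ is $\ell_{T^*}(i,j)$ rounded up to a power of $1+\epsilon$, so
$$W+\sum_{s<\bar s}\epsilon\sigma_s\partial(P_s^*)\le(1+\epsilon)\mathrm{OPT}.$$
Together with (4), these give $\mathbb E\,\mathrm{cost}(T)\le(1+\epsilon)^3\kappa\,\mathrm{OPT}$.

*Number of sketches.* The lowest partition of a sketch has at most $K'=\min\{K,m\}$ parts. Number them so that every part on a higher level is a union of consecutively numbered parts. The sketch is then determined by the part number of each landmark and, for each two consecutive numbers, the first level at which they merge, if any. So at most $(K'(L+1))^m$ descriptions have to be tried.

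Here $m=O(r/\epsilon)$, $\log(L+1)=O(\log(\kappa/\epsilon))$ and $\log K=O(\kappa/\epsilon)$. This gives the stated exponential factor.

*Best filling.* View a sketch as a rooted tree whose nodes are the pairs $(s,A)$ and an extra root. It has $N\le mL+1$ nodes. In a filling, the nodes whose sets contain a given point form a path up to the root. Thus a filling is the same as an assignment of each point of $U$ to a node, with at most $\lfloor\sigma_s\rfloor$ points assigned to the subtree of $(s,A)$.

Up to a constant, (1) is a sum of assignment costs. Assigning $i$ to a node costs $-\sum w_s\langle p_i,\hat p(A)\rangle$, summed along the path from that node to the root. Minimizing (1) is therefore a minimum-cost flow problem with integer capacities on the tree arcs.

Solve it by inserting the points one at a time along shortest augmenting paths. For each ordered pair of nodes, keep a heap of the points assigned to the first, keyed by the cost of moving them to the second. An insertion then needs one Bellman–Ford computation on $N$ nodes and moves at most $N$ points. So one sketch takes time $|U|(mL)^{O(1)}\log n$.

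Finally, the sets $U$ in one window partition $V$, and there are at most $\bar s/L+2=O(\log n)$ windows. ∎

The cost of a tree can be evaluated in time $O(nd)$. By Markov's inequality, the best of $O(\epsilon^{-1}\log(1/\delta))$ runs meets the bound, up to another factor $1+\epsilon$, with probability at least $1-\delta$.

**Intuition behind the bound.** The error in Lemma 2 is proportional to the cut being estimated, so one set of $O(r/\epsilon)$ landmarks serves all clusters on all levels of a window. Windows limit the number of clusters that must be told apart at once, which makes the exponent linear in $r$. The extra weight on marked levels pays for the boundaries that lower windows inherit. This lets us work throughout with the eigenvectors of the original matrix.

**Corollary 1.** *The following ratios are achievable in expectation.*

*(a) The ratio $1+\epsilon$ for nonnegative dot products in $\mathbb R^d$, in time $2^{O(d/\epsilon^2)}n\log^2n$.*

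*(b) The ratio $(2+\epsilon)/\nu_{r+1}$ for any nonnegatively weighted graph without isolated vertices, in time $2^{O(r/(\epsilon^2\nu_{r+1}))}n^{O(1)}$. Here $\nu_{r+1}>0$ is the $(r+1)$-th smallest eigenvalue of its normalized Laplacian $\mathcal L$.*

*Proof.* For (a), take $r=\min\{n,d\}$, so that $\kappa=1$.

For (b), let $C$ be the adjacency matrix plus the diagonal matrix of degrees. This matrix is positive semidefinite, so it is a Gram matrix, and its diagonal does not affect the cost. Since $\tilde C=I-\mathcal L/2$, we have $\kappa=2/\nu_{r+1}$. Apply Theorem 1 with $\epsilon/2$. ∎

### 4.3 Using Hyperplanes

A sweep is at least as good as any cut of the same size whose vector sum it is given. We also need a fractional version of this fact.

**Lemma 4.** *Let $1\le s<|U|$, and let $S$ be the set split off by $\mathrm{Sweep}(U,y,s)$. For every $z\in[0,1]^U$ with $\sum_iz_i=s$,*
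$$C(S,U\setminus S)\le\|y\|^2+\Big\langle\sum_iz_ix_i,\ \mu(U)-2y\Big\rangle .$$
*In particular, the cut made by $\mathrm{Sweep}(U,\mu(A),|A|)$ has weight at most $C(A,U\setminus A)$.*

*Proof.* Since $\|\mu(S)-y\|^2\ge0$,
$$C(S,U\setminus S)=\langle\mu(S),\mu(U)\rangle-\|\mu(S)\|^2\le\|y\|^2+\langle\mu(S),\mu(U)-2y\rangle .$$
By the choice of $S$, the vector $\mathbf 1_S$ minimizes $\sum_iz_i\langle x_i,\mu(U)-2y\rangle$ over all admissible $z$. For the last claim, take $z=\mathbf 1_A$. ∎

For a tree $T_0$ and a set $U$, let $\beta_{T_0}(U)$ be the total similarity of the pairs $i<j$ in $U$ with $\ell_{T_0}(i,j)>2|U|/3$.

**Lemma 5.** *(a) Every $U$ with $|U|\ge2$ has a $\frac13$-balanced cut of weight at most $\beta_{T_0}(U)$.*

*(b) For every $b$-balanced tree $T$, summing over its internal nodes $U$,*
$$\sum_U|U|\,\beta_{T_0}(U)\le\frac3{2b}\,\mathrm{cost}(T_0).$$

*Proof.* (a) The relation "$i=j$ or $\ell_{T_0}(i,j)\le2|U|/3$" is an equivalence on $U$, and its classes have size at most $2|U|/3$. If some class has at least $|U|/3$ points, take it as one side. Otherwise, add classes to one side until it first has at least $|U|/3$ points. In both cases the cut is $\frac13$-balanced and divides no class.

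(b) Fix a pair $i,j$. It is counted only at nodes that contain $i$ and have size less than $\frac32\ell_{T_0}(i,j)$. These nodes lie on one path, along which each size is at most $1-b$ times the previous one. Their sizes therefore sum to at most $\frac3{2b}\ell_{T_0}(i,j)$. ∎

**Theorem 2.** *Given any binary tree $T_0$, the guided rule builds a $\frac13$-balanced hyperplane tree $T$ with $\mathrm{cost}(T)\le\frac92\,\mathrm{cost}(T_0)$ in time $O(nd\log n)$.*

*Proof.* By Lemmas 4 and 5(a), the split of $U$ is $\frac13$-balanced and has weight at most $\beta_{T_0}(U)$. Lemma 5(b) gives the cost bound.

For the running time, list $U$ in the leaf order of $T_0$, and store $\ell_{T_0}$ for consecutive entries. For any pair, $\ell_{T_0}$ is the largest stored value between them. So the classes in Lemma 5(a) and the lists of both children can be found in time $O(|U|)$. Each of the $O(\log n)$ levels then takes time $O(nd)$. ∎

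### 4.4 Using Sampled Hyperplanes

Here the $x_i$ are unit vectors, as in [1]. We quote the balanced separator algorithm of Arora, Rao and Vazirani, and a standard uniform convergence bound.

**Lemma 6** ([5]). *There are constants $b\in(0,\frac14]$ and $c_0$, and an algorithm with expected polynomial running time, with the following property. Given a nonnegatively weighted graph on $N\ge2$ vertices, it returns a $b$-balanced cut whose weight is at most $c_0\sqrt{\log N}$ times the least weight of a $\frac14$-balanced cut.*

**Lemma 7** (symmetrization and contraction; [21, Lemmas 26.2, 26.9 and 26.10]). *Let $\zeta_1,\dots,\zeta_M$ be independent copies of a random vector $\zeta$ with $\|\zeta\|\le B$, and let $\varphi:\mathbb R\to\mathbb R$ be $1$-Lipschitz. Then*
$$\mathbb E\sup_{\|\theta\|\le1}\Big[\frac1M\sum_j\varphi(\langle\theta,\zeta_j\rangle)-\mathbb E\,\varphi(\langle\theta,\zeta\rangle)\Big]\le\frac{2B}{\sqrt M}.$$

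Put $\alpha=c_0\sqrt{\log M}$.

**Lemma 8.** *In case (iii) of the sampled rule, the split $(S,U\setminus S)$ is $b$-balanced. Conditioned on $U$,*
$$\mathbb E\,C(S,U\setminus S)\le\alpha\,\beta_{T^*}(U)+\frac{24u^2}{\sqrt M}.$$

*Proof.* The size $s=\lceil u|A|/M\rceil$ lies between $bu$ and $\lceil u/2\rceil$, so the split is $b$-balanced.

*The cut on the sample.* Let $Y$ be the weight of the cut found on the sample, divided by $M^2$. Always $Y\le1/4$.

Take the cut of $U$ given by Lemma 5(a) for $T^*$. The cut that it induces on the sample has expected weight at most $M^2\beta_{T^*}(U)/u^2$. By Chebyshev's inequality, the induced cut fails to be $\frac14$-balanced with probability at most $36/M$. Hence
$$\mathbb E\,Y\le\alpha\,\beta_{T^*}(U)/u^2+9/M .$$

*A fractional cut of $U$.* Write $\tilde x=(x,1)$ and $t_+=\max\{t,0\}$, and define
$$\delta=\sup_{\|\theta\|\le1}\Big[\frac1M\sum_j\langle\theta,\tilde\xi_j\rangle_+-\frac1u\sum_{i\in U}\langle\theta,\tilde x_i\rangle_+\Big].$$
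By Lemma 7, $\mathbb E\,\delta\le2\sqrt{2/M}$.

The second average is the support function of the compact convex set
$$Z=\Big\{\frac1u\sum_iz_i\tilde x_i:\ z\in[0,1]^U\Big\}.$$
The first average is at least $\langle\theta,(\hat y,|A|/M)\rangle$. By separation, $(\hat y,|A|/M)$ lies within distance $\delta$ of $Z$.

Choose $z$ that attains this distance. Then $|\sum_iz_i-s|\le\delta u+1$. Change $z$ by at most this amount in $\ell_1$ norm, staying in $[0,1]^U$, so that $\sum_iz_i=s$. The vector $\bar y=\frac1u\sum_iz_ix_i$ now satisfies
$$\|\bar y-\hat y\|\le2\delta+1/u .$$

*The sweep.* Put $\bar\mu=\mu(U)/u$ and $\hat\mu=\frac1M\sum_j\xi_j$. Then $Y=\langle\hat y,\hat\mu-\hat y\rangle$ and $\|\hat y\|\le\frac12$. By Lemma 4,
$$\begin{aligned}
\frac{C(S,U\setminus S)}{u^2}&\le\|\hat y\|^2+\langle\bar y,\bar\mu-2\hat y\rangle\\
&=Y+\langle\hat y,\bar\mu-\hat\mu\rangle+\langle\bar y-\hat y,\bar\mu-2\hat y\rangle\\
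&\le Y+\tfrac12\|\bar\mu-\hat\mu\|+4\delta+2/u .
\end{aligned}$$
Take expectations, and use $\mathbb E\|\bar\mu-\hat\mu\|\le1/\sqrt M$ and $u>M$. The error terms total at most $(9+\frac12+8\sqrt2+2)/\sqrt M<24/\sqrt M$. ∎

**Theorem 3.** *Let $x_1,\dots,x_n\in\mathbb R^d$ be unit vectors with nonnegative dot products and mean similarity $\rho$. Then $k=\lceil2/\rho\rceil$ satisfies $2\le k\le2\min\{n,d\}$. In expected time $O(nd\log n)+d\,k^{O(1)}$, the sampled rule builds a hyperplane tree $T$ of depth $O(\log n)$ with*
$$\mathbb E\,\mathrm{cost}(T)\le O\big(\sqrt{\log k}\big)\,\mathrm{OPT}.$$

*Proof.* Since $0\le C_{ij}\le1$, we have $\rho\le1$ and
$$\rho n^2=\sum_{i,j}C_{ij}\ge\sum_{i,j}C_{ij}^2\ge\frac{(\operatorname{tr}C)^2}{\operatorname{rank}C}\ge\frac{n^2}{\min\{n,d\}} .$$
This gives the bounds on $k$.

All splits are $b$-balanced, so the depth is $O(\log n)$ and the sweeps take time $O(nd\log n)$ in total. Only $O(k\log k)$ nodes have more than $n/k$ points. Each of them needs additional expected time $d\,M^{O(1)}$.

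We bound the cost by cases. Pairs separated in case (i) cost at most $nW/k$ in total. In case (ii), Lemmas 4, 5(a) and 6 bound the weight of the split by $\alpha\beta_{T^*}(U)$. Case (iii) is covered by Lemma 8. Balance also gives
$$\sum_U|U|^3=\sum_i\sum_{U\ni i}|U|^2\le n^3/b .$$
Summing over the nodes and applying Lemma 5(b), we get
$$\mathbb E\,\mathrm{cost}(T)\le\frac{3\alpha}{2b}\,\mathrm{OPT}+\frac{nW}k+\frac{24n^3}{bk^2}.\tag{5}$$

If $n\le k$, only case (ii) occurs, and the last two terms can be dropped. Suppose that $n>k$. Then $\rho n>2$, so
$$W=\frac{\rho n^2-n}2\ge\frac{\rho n^2}4\ge\frac{n^2}{2k}.$$
For any $t\ge0$, each point $i$ has at most $t$ partners $j$ with $\ell_{T^*}(i,j)\le t$. So the pairs with $\ell_{T^*}(i,j)>t$ have total similarity at least $W-nt/2$, and
$$\mathrm{OPT}\ge\int_0^{2W/n}(W-nt/2)\,dt=W^2/n .$$
It follows that $nW/k\le2\,\mathrm{OPT}$ and $n^3/k^2\le4\,\mathrm{OPT}$. Since $\alpha=O(\sqrt{\log k})$, inequality (5) proves the theorem. ∎

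### 4.5 Using Only the Second Eigenvector

No sharper analysis of the rule in [1] can match Theorem 3.

**Theorem 4.** *For infinitely many $d$, there are unit vectors in $\mathbb R^d$ with nonnegative dot products and equal degrees that have the following property. Every tree whose root split is a threshold cut of a second eigenvector of $\tilde C$ costs at least $\frac1{12}\sqrt{d/\log_2d}\cdot\mathrm{OPT}$.*

*Proof.* Let $q\ge4$ be a power of two, and put $N=q\log_2q$ and $\eta=10/(q^2N)$. Take $N$ copies of the $q$-cycle, with edge weights $1/4$. Join corresponding vertices of any two copies with weight $\eta$, and put $1$ on the diagonal. This defines a matrix $C$ on $n=qN$ points.

The Laplacian eigenvalues are $\sin^2(\pi j/q)$, for vectors that agree on all copies, and $\sin^2(\pi j/q)+\eta N$ on their orthogonal complement. Every degree is $\frac32+\eta(N-1)$, so the least eigenvalue of $C$ is $\frac12-\eta>0$. Thus $C$ is the Gram matrix of unit vectors in dimension $d=n$.

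Since $\sin^2(\pi/q)<10/q^2=\eta N$, every second eigenvector agrees on all copies. A threshold cut therefore cuts at least two edges of every cycle. The root split alone costs at least $nN/2=qN^2/2$.

Now consider a tree that first separates the copies and then halves each cycle recursively. The edges between copies have total weight at most $q\eta N^2/2=5N/q$, so they cost at most $5N^2$. Each cycle costs $q(\log_2q+1)/4\le N$. Hence $\mathrm{OPT}\le6N^2$, and the ratio is at least $q/12$. Finally, $d=q^2\log_2q$ gives $q\ge\sqrt{d/\log_2d}$. ∎

### 4.6 Time Complexities versus Cost

The table compares the guarantees, with $\kappa=1/(1-\lambda_{r+1})$. The first row is as reported in [1].

| Method | Build time | Query time | Cost |
|---|---|---|---|
| Eigenvector rule [1] | $O(nd^2\log n)$ | $O(d\log n)$ | $cn\log n\sqrt{\mathrm{OPT}}$ |
| Recursive sparsest cut [3, 4] | $(nd)^{O(1)}$ | – | $O(\sqrt{\log n})\,\mathrm{OPT}$ |
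| Theorem 1 | $O(nd^2)+2^{O(\kappa r/\epsilon^2)}n\log^2n$ | – | $(1+\epsilon)\kappa\,\mathrm{OPT}$ |
| Corollary 1(a) | $2^{O(d/\epsilon^2)}n\log^2n$ | – | $(1+\epsilon)\,\mathrm{OPT}$ |
| Corollary 1(a) with Theorem 2 | $2^{O(d/\epsilon^2)}n\log^2n$ | $O(d\log n)$ | $(\frac92+\epsilon)\,\mathrm{OPT}$ |
| Theorem 3 | $O(nd\log n)+d^{O(1)}$ | $O(d\log n)$ | $O(\sqrt{\log2d})\,\mathrm{OPT}$ |

Every weighted graph is an instance with $d=n$. Indeed, if $A$ is its adjacency matrix and $\Delta$ its largest degree, then $I+A/\Delta$ is the Gram matrix of unit vectors. A polynomial-time ratio $o(\sqrt{\log d})$ would therefore improve the best ratio for general graphs. For the same reason, under the Small Set Expansion Hypothesis (for randomized algorithms), the running time in Corollary 1(a) cannot be made polynomial in $d$ [3, 6].

## 5 Conclusion

For nonnegative dot-product similarities, the top $r$ eigenvectors yield a hierarchy within $(1+\epsilon)/(1-\lambda_{r+1})$ of the optimum. This gives a polynomial-time approximation scheme up to logarithmic dimension. Hyperplane routing and logarithmic depth cost only a constant factor more. For unit vectors, they can be obtained with ratio $O(\sqrt{\log2d})$ in polynomial time.

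Our results are theoretical, and we have not tested the algorithms on data. Two questions remain open: the best constant in Theorem 2, and whether the factor $2$ in Corollary 1(b) can be removed when $\nu_{r+1}\le1$.

## References

[1] I. Doshi, S. Sajjalla, J. Choudhari, R. Bhatt, A. Dasgupta. Efficient hierarchical clustering for classification and anomaly detection. arXiv:2008.10828, 2020.

[2] S. Dasgupta. A cost function for similarity-based hierarchical clustering. STOC, 2016.

[3] M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. SODA, 2017.

[4] V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, C. Mathieu. Hierarchical clustering: objective functions and algorithms. J. ACM, 2019.

[5] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. J. ACM, 2009.

[6] A. Roy, S. Pokutta. Hierarchical clustering via spreading metrics. JMLR, 2017.

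[7] B.-A. Manghiuc, H. Sun. Hierarchical clustering: $O(1)$-approximation for well-clustered graphs. NeurIPS, 2021.

[8] S. Laenen, B.-A. Manghiuc, H. Sun. Nearly-optimal hierarchical clustering for well-clustered graphs. ICML, 2023.

[9] V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn. Hierarchical clustering beyond the worst-case. NeurIPS, 2017.

[10] D. Vainstein, V. Chatziafratis, G. Citovsky, A. Rajagopalan, M. Mahdian, Y. Azar. Hierarchical clustering via sketches and hierarchical correlation clustering. arXiv:2101.10639, 2021.

[11] V. Guruswami, A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746, 2011.

[12] V. Guruswami, A. K. Sinop. Faster SDP hierarchy solvers for local rounding algorithms. FOCS, 2012.

[13] S. Oveis Gharan, L. Trevisan. Improved ARV rounding in small-set expanders and graphs of bounded threshold rank. arXiv:1304.2060, 2013.

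[14] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. JCSS, 1999.

[15] X. Chen, E. Price. Active regression via linear-sample sparsification. COLT, 2019.

[16] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[17] A. Chkifa, M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.

[18] S. Onn, L. Schulman. The vector partition problem for convex objective functions. Math. Oper. Res., 2001.

[19] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM, 1985.

[20] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. Acta Math., 1989.

[21] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
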